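# The curse of dimensionality in many-player risk-sensitive Dynkin games with private Poisson signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dynkin games in which each of $N$ players may stop only at the arrival times of her own Poisson process, with at most one expected arrival in total. All players maximize or minimize the same bounded Lipschitz payoff of a $d$-dimensional Gaussian state, each through her own risk-sensitive function. If these functions coincide, or if the signals are public, an $\varepsilon$-Nash equilibrium can be computed at polynomial cost. If neither holds, every randomized algorithm needs $2^{n^c}$ payoff evaluations on some games in which $N$, $d$, $1/\varepsilon$ and the Lipschitz constants are at most $n$. This is so for concave risk-sensitive functions, and even if one only asks for the expected payoff of an arbitrary $\varepsilon$-equilibrium to constant accuracy. For explicitly given payoffs the problem is PSPACE-hard. The number of players grows with $n$ in these bounds. For two players we prove the same bounds, at inverse polynomial accuracy, when signals are private and one player also knows which of at most $n$ scenarios holds.

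*Keywords*: Dynkin games, Poisson signal times, risk-sensitive criteria, systems of BSDEs, randomized stopping, curse of dimensionality.

*Mathematics Subject Classification*: 91A55, 91A15, 60H30, 65Y20, 68Q17.

## 1. Introduction

A risk-sensitive player ranks a random payoff $R$ by its certainty equivalent $g^{-1}(\mathbb E[g(R)])$, where $g$ is strictly increasing. Liang and Sun [15] solved the Dynkin game in which a maximizer and a minimizer share one such function and stop at the arrival times of two independent Poisson processes. The value is given by a scalar backward stochastic differential equation (BSDE) with a Lipschitz driver. They also showed that the value is unchanged if the players choose stopping rates adapted to the Brownian motion alone, so that seeing the opponent's signals is of no use. They left open the game with different attitudes to risk and different information, which leads to a system of BSDEs.

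This paper asks whether equilibria of that game can be computed. The scalar equation can be solved by multilevel Picard iteration [6, 12], at a cost polynomial in the dimension and in the reciprocal accuracy. One might expect the same for the system. The players do not control the state, they have one opportunity to act on average, and any approximate equilibrium will do.

We show that this expectation is false when the number of players may grow. The cost of finding an approximate Nash equilibrium of a game of size $n$, with accuracy $1/n$, is as follows.

| | public signals | private signals |
|---|---|---|
| common risk-sensitive function | polynomial | polynomial |
| different risk-sensitive functions | polynomial | $2^{n^{\Theta(1)}}$, and PSPACE-hard |

The main result is the lower right entry. It is unconditional and covers all randomized algorithms. In the hard games every player sees the whole state, and the only hidden facts are the times at which the others could have stopped. Publishing those times makes the same games tractable.

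There are two difficulties. First, an approximate equilibrium may behave arbitrarily on a set of small probability, so hiding information in a rare event proves nothing. The hidden quantity must survive small adversarial errors at every stage and still be invisible to subexponentially many evaluations. We obtain such a quantity from recursive secret sharing and the verification procedure of interactive proofs. Second, there is only one monetary payoff, so a player's decision affects everyone who acts before her. We therefore combine maximizers and minimizers into groups whose joint decision switches a mean-preserving spread on or off. Such a spread matters only to a player whose risk-sensitive function bends at that level of wealth. This lets us prescribe who reacts to whom.

Turning to the literature, stopping at Poisson times goes back to Dupuis and Wang [5]. Zero-sum games of this kind are treated in [11, 14, 15], and a nonzero-sum one in Gapeev [7]. Grigorova and Quenez [9] study Dynkin games with different risk measures, and asymmetric information is studied in [4, 10]. These works concern existence and characterization. On the computational side, Goldberg and Chen [8] approximate optimal stopping in polynomial time at fixed accuracy. Exponential or PSPACE lower bounds are known when the decision maker controls the state [2, 13]. Hardness is also known for games in normal form [1, 3], including games with risk-averse players [18], where it comes from a fixed-point problem or from the question of existence. Here an approximate equilibrium always exists and is given by a backward recursion. We know of no earlier lower bound of this kind for Dynkin games.

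Several tools are borrowed. Secret sharing is due to Shamir [20], and Mossel and Peres [19] used polynomial codes on trees to hide a root from local observation. The verification procedure is that of [17, 21, 22]. Players are used as arithmetic gates in [3]. Our equilibrium for public signals uses the threats of Thuijsman and Raghavan [24]; Littman and Stone [16] observed that threats can make equilibria easier to compute.

Section 2 formulates the game and states the results. Section 3 proves the lower bound, and Section 4 the upper bounds. Section 5 treats two players, and Section 6 concludes.

## 2. Constrained Dynkin games with heterogeneous risk attitudes

Let $W$ be a $d$-dimensional Brownian motion on $[0,1]$ with augmented filtration $\mathbb F=(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. The state $X$ has coordinates
$$X^k_t=W^k_{t\wedge t_k^+}-W^k_{t\wedge t_k^-},\qquad 0\le t_k^-<t_k^+\le1,$$
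where the dates $t_k^\pm$ are deterministic. The choice $X=W$ is included.

Player $i$ receives signals from a Poisson process of intensity $\lambda_i>0$. These processes are independent of each other and of $W$. She chooses a stopping time $\tau_i$, which is one of her signal times or $\infty$, and she may randomize privately. Signals are *public* if she observes $W$ and all the Poisson processes. They are *private* if she observes only $W$ and her own.

The payoff is
$$R=\sum_j L^j(\tau_j,X_{\tau_j})\,\mathbf 1_{\{\tau_j=\min_i\tau_i<1\}}+\xi(X_1)\,\mathbf 1_{\{\min_i\tau_i\ge1\}}.$$
A discount factor can be absorbed into $L^j$ and $\xi$. We abbreviate $L^j_t=L^j(t,X_t)$ and $\xi=\xi(X_1)$.

Each player is a *maximizer* or a *minimizer* of $\mathbb E[g_i(R)]$. Put $u_i=g_i$ in the first case and $u_i=-g_i$ in the second. A profile is an *$\varepsilon$-equilibrium* if no player can raise $\mathbb E[u_i(R)]$ by more than $\varepsilon$ by changing her own strategy.

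**Assumption 2.1** (games of size $n$). We have $N,d\le n$ and $\sum_i\lambda_i\le1$. The functions $L^i$ and $\xi$ are $n$-Lipschitz with values in $[-2,2]$. Each $g_i:[-2,2]\to[-n,n]$ has difference quotients in $[1/n,n]$.

Under this assumption, measuring gains in certainty equivalents changes $\varepsilon$ by a factor of at most $n$.

An algorithm knows all the data except $L^i$ and $\xi$, which it may evaluate at adaptively and randomly chosen points. In lower bounds, its cost is the expected number of these evaluations. In upper bounds we also count elementary operations, evaluations of the $g_i$, and Gaussian or uniform draws.

### 2.1 Main results

**Theorem 2.2.** *There is $c>0$ such that, for all large $n$, there are two finite families $\mathcal G_0,\mathcal G_1$ of games of size $n$ with the following properties. The games have private signals and concave $g_i$, and differ only in the functions $L^i$.*

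1. *Every $1/n$-equilibrium has $\mathbb E[R]\ge0.99$ for a game in $\mathcal G_0$, and $\mathbb E[R]\le0.9$ for a game in $\mathcal G_1$.*
2. *An algorithm that identifies the family of each game with probability at least $2/3$ has cost at least $2^{n^c}$ on some game.*

*Moreover, a quantified Boolean formula can be converted in polynomial time into a game of polynomial size $n$, with private signals, concave $g_i$ and polynomial-time computable payoffs. Its $1/n$-equilibria all have $\mathbb E[R]\le0.9$ if the formula is true, and $\mathbb E[R]\ge0.99$ if it is false.*

A bounded number of simulated plays separates the two cases. So the bound also applies to any method that lets one play a $1/n$-equilibrium.

**Theorem 2.3.** *Consider games of size $n$, and let $0<\varepsilon<1$.*

1. *Suppose that all $g_i$ coincide, or that signals are public. A randomized algorithm produces a pure profile which is an $\varepsilon$-equilibrium with probability at least $9/10$. Producing the profile, and computing each decision in it, has cost polynomial in $n/\varepsilon$.*
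2. *With private signals and arbitrary $g_i$, an $\varepsilon$-equilibrium exists and can be played at cost $(2n/\varepsilon)^{O(n/\varepsilon)}$.*

For the last result we return to two players. Player 1 minimizes, player 2 maximizes, $\lambda_1=\lambda_2=1/2$, and signals are private. The payoff functions may also depend on a *scenario* $J$, which is independent of everything else and uniform on a set of at most $n$ elements. Only player 1 observes $J$.

**Theorem 2.4.** *Fix $g_1,g_2\in C^2[-2,2]$ with positive derivatives. There is $c>0$ such that, for all large $n$, there are $\varepsilon\ge1/n$ and a family of such games of size $n$, all of which have $\varepsilon$-equilibria, with the following property. An algorithm that returns, with probability at least $2/3$, a number within $\varepsilon$ of $\mathbb E[R]$ at some $\varepsilon$-equilibrium has cost at least $2^{n^c}$ on some game. For polynomial-time computable payoffs this task is PSPACE-hard. If $g_1=g_2$, both statements also hold for approximating the value of the zero-sum game.*

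## 3. Proof of Theorem 2.2

### 3.1 Randomized stopping

With private signals, the game reduces to a game of stopping rates, as in Section 4 of [15]. Given $W$, the times $\tau_i$ are independent. The process $S^i_t=\mathbb P(\tau_i>t\,|\,W)$ is $\mathbb F$-adapted. Stopping requires a signal, so
$$0\le S^i_t-S^i_{t'}\le\lambda_i(t'-t)S^i_t\qquad (t<t').$$
Hence $S^i_t=\exp(-\lambda_i\int_0^ta^i_s\,ds)$ for an $\mathbb F$-progressive process $a^i$ with values in $[0,1]$. Conversely, every such $a^i$ is realized by stopping with probability $a^i_t$ at a signal at time $t$.

For a profile $a$, put $S_{t,s}=\exp(-\int_t^s\sum_j\lambda_ja^j_v\,dv)$, and note that $S_{t,s}\ge1/e$. The continuation value of player $i$ is
$$y^i_t=\mathbb E_t\Big[g_i(\xi)+\int_t^1S_{t,s}\sum_j\lambda_ja^j_s\big(g_i(L^j_s)-g_i(\xi)\big)ds\Big].\tag{3.1}$$
These values solve the BSDE system
$$y^i_t=g_i(\xi)+\int_t^1\sum_j\lambda_ja^j_s\big(g_i(L^j_s)-y^i_s\big)ds-\int_t^1z^i_s\,dW_s.\tag{3.2}$$
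The gain from stopping is $G^i_t=\pm(g_i(L^i_t)-y^i_t)$, with the plus sign for a maximizer. Define
$$\varrho(a,G)=(1-a)G^++aG^-=|a-\mathbf 1_{\{G>0\}}|\,|G|.$$
This function is $1$-Lipschitz in $G$.

**Lemma 3.1.** *Let $\Gamma_i=\lambda_i\,\mathbb E\int_0^1\varrho(a^i_t,G^i_t)\,dt$. The largest gain of player $i$ from a deviation lies between $\Gamma_i/e$ and $\Gamma_i$.*

*Proof.* Replace $a^i$ by $\tilde a^i$, and let $\tilde S$ be the new survival process. Itô's formula for $\tilde S_{0,t}y^i_t$ and (3.2) show that the gain is
$$\lambda_i\,\mathbb E\int_0^1\tilde S_{0,t}(\tilde a^i_t-a^i_t)G^i_t\,dt.$$
We have $(\tilde a-a)G\le\varrho(a,G)$, with equality for $\tilde a=\mathbf 1_{\{G>0\}}$. Since $1/e\le\tilde S\le1$, the claim follows. ∎

### 3.2 A hidden quantity that can be verified

Let $m\ge1$, let $q\in[6m,12m]$ be prime, and let $\mathcal P$ be the set of polynomials over $\mathbb Z_q$ of degree at most $3$.

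A *claim tree* consists of functions $F_k:\mathbb Z_q^k\to\mathbb Z_q$ for $0\le k\le m$ and $\phi_k:\mathbb Z_q^k\times\mathcal P\to\mathbb Z_q$ for $k<m$. We require that, for each $k<m$ and $r\in\mathbb Z_q^k$, the map $z\mapsto F_{k+1}(r,z)$ be a polynomial $P_r\in\mathcal P$, and that
$$F_k(r)=\phi_k(r,P_r).$$
For a claimed value $s\in\mathbb Z_q$, define $v_m(r;s)=\mathbf 1_{\{s=F_m(r)\}}$ and, with $\max\emptyset=0$,
$$v_k(r;s)=\max_{P\in\mathcal P:\ \phi_k(r,P)=s}\ \frac1q\sum_{z\in\mathbb Z_q}v_{k+1}\big((r,z);P(z)\big).\tag{3.3}$$
Write $v^*$ for $v_0$ at the claim $s=1$. The next lemma collects the facts we need from [17, 20, 21, 22].

**Lemma 3.2.**

1. *If $F_0=1$ then $v^*=1$. Otherwise $v^*\le1/2$.*
2. *For $s\in\{0,1\}$ there is a random claim tree with $F_0=s$ and $\phi_k(r,P)=P(1)-P(0)$, such that the joint law of any fewer than $2^m$ values of $F_m$ does not depend on $s$.*
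3. *A quantified Boolean formula gives a claim tree of polynomial depth in which $F_0$ is its truth value, and in which $F_m$ and the $\phi_k$ are computable in polynomial time.*

*Proof.* 1. Choosing $P=P_r$ gives $v_k(r;F_k(r))=1$. If $s\ne F_k(r)$, every $P$ allowed in (3.3) differs from $P_r$, and so agrees with it at no more than three points. Induction gives $v_k(r;s)\le3(m-k)/q\le1/2$.

2. Put $F_{k+1}(r,z)=F_k(r)z+U(r)$, with independent uniform $U(r)\in\mathbb Z_q$. We prove the claim for all root values in $\mathbb Z_q$ by induction on the depth. Depth zero is trivial. Given fewer than $2^m$ leaves, at most one child of the root has $2^{m-1}$ or more of them below it. The subtrees are independent given the children's values. By induction, the observations below the other children have laws that do not depend on those values. The remaining child has value $F_0z+U(\emptyset)$, which is uniform whatever $F_0$ is.

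3. We follow Shen [22]. By adding innermost existential copies of variables, linked by cycles of implications, we may assume that the formula is in conjunctive normal form and that each variable occurs at most three times. Its usual arithmetization $f$ then has degree at most $3$ in each variable.

For a polynomial $P$ in a variable $x$, the operators $\forall_x$, $\exists_x$ and $\mathrm{lin}_x$ return
$$P(0)P(1),\qquad 1-(1-P(0))(1-P(1)),\qquad (1-x)P(0)+xP(1).$$
Insert after each quantifier the operators $\mathrm{lin}_x$ for all variables quantified so far, and write the result as $O_1\cdots O_mf$. This is the truth value. Each polynomial $O_{k+1}\cdots O_mf$ has degree at most $3$ in each variable. Let $F_k(r)$ be its value when every variable is set to $r_j$, where $j\le k$ is the last index for which $O_j$ acts on that variable, and to $0$ if there is none. The formula for $O_{k+1}$ defines $\phi_k$. ∎

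### 3.3 A stable network

From now on $r_1,\dots,r_m$ are independent uniform elements of $\mathbb Z_q$, called *challenges*. The notation $O^*(\cdot)$ hides a factor bounded by a fixed polynomial in $m$. We write $[x]=\min(1,\max(0,x))$, applied coordinatewise.

**Lemma 3.3.** *For every claim tree there are $H=O^*(1)$ layers of at most $K=O^*(1)$ units each, integers $0=k(1)\le\dots\le k(H)=m$, and maps*
$$\Psi_\ell(x)=\big[A^\ell x+b^\ell(r_1,\dots,r_{k(\ell)})\big]$$
*from layer $\ell+1$ to layer $\ell$, with $A^H=0$, such that the following hold.*

1. *The entries of $A^\ell$ lie in $\{-1,0,1\}$, and those of $b^\ell$ in $[-K,K]$. The functions $F_k$ enter only through the value $F_m(r)$ in $b^H(r)$.*
2. *There are seminorms $|\cdot|_\ell$, each bounded by the sum of the absolute coordinates, such that $|\Psi_\ell(x)-\Psi_\ell(x')|_\ell\le|x-x'|_{\ell+1}$ whenever $x,x'$ have coordinates in $[0,1]$.*
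3. *Layer $1$ has one unit and $|\cdot|_1$ is the absolute value. The recursion $\bar x^H=[b^H]$, $\bar x^\ell=\Psi_\ell(\mathbb E[\bar x^{\ell+1}|r_1,\dots,r_{k(\ell)}])$ gives $\bar x^1=v^*$.*

*Proof.* We divide the units of each layer into *registers*. The content of a register is the sum of its units, and $|\cdot|_\ell$ is the largest absolute content. Let $\rho_1,\rho_2,\dots\in[0,K]$ be the contents of the input layer. We use two kinds of register.

* A *selection* register has units $[\rho_j-K\mathbf 1_{\{j\ne j(r)\}}]$. Its content is $[\rho_{j(r)}]$, or $0$ if no index is selected. A *copy* is the special case of a single unit $[\rho_j]$.
* A *maximum* register reads two copies, so that $\rho_j,\rho_{j'}\in[0,1]$. It has units $[\rho_j]$ and $[\rho_{j'}-\rho_j]$, and its content is $\max(\rho_j,\rho_{j'})$.

Both kinds satisfy property 2.

Layer $H$ holds the numbers $v_m(r;s)$. Suppose that a layer with $k(\ell)=k+1$ holds the numbers $v_{k+1}(r;s)$. Put in front of it a selection layer, also with index $k+1$, whose register $P\in\mathcal P$ selects the claim $P(r_{k+1})$.

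The remaining layers of this round have index $k$. In the first of them, register $(s,P)$ selects register $P$ if $\phi_k(r,P)=s$, and nothing otherwise. The conditional expectation supplies the average in (3.3). Then $O(\log q)$ alternating copy and maximum layers take the maximum over $P$. After all $m$ rounds, layer $1$ copies $v^*$. ∎

### 3.4 The game

We first build a game with discontinuous payoffs. Let $\eta$ be the reciprocal of a large integer, to be chosen at the end, and put $h=\eta^2$. The factors in $O^*$ do not depend on $\eta$.

**Time.** Let $I_0=[0,1/2]$. Place equally spaced windows $I_1,\dots,I_H$ of length $h$ in $(1/2,1)$, in this order. Divide each of them into $\eta^{-2}$ equal *sweeps*. On each sweep, let $\theta_t$ rise linearly from $0$ to $1$. On $I_0$, put $\theta_t=3/4$.

The state has $m+1$ coordinates. For $k\le m$, coordinate $k$ runs only in the gap preceding the first window with $k(\ell)\ge k$. Its final value determines $r_k$ through $q$ Gaussian quantile intervals of equal probability. Coordinate $m+1$ runs after $I_H$ and determines $\xi\in\{-1,1\}$, with $\mathbb P(\xi=-1)=\pi$ specified below.

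**Players.** Give each unit $\alpha$ two *sites* $c_{\alpha,+}$ and $c_{\alpha,-}$. Choose the sites at mutual distance at least $3\delta$, where $1/\delta=O^*(1)$, with later layers further to the left. Each unit has eight players, and each player $i$ has a *position* $c_i$:

* two maximizers at $c_{\alpha,+}\pm\delta$ and two minimizers at $c_{\alpha,+}$;
* two minimizers at $c_{\alpha,-}\pm\delta$ and two maximizers at $c_{\alpha,-}$.

These players have a common intensity $\lambda$, and their intensities sum to $1/2$. The window $I(i)$ of a player is that of her layer.

There is one further maximizer, player $0$, with intensity $1/2$ and window $I_0$. Her position $c_0$ is at least $3\delta$ to the right of every site. We regard her as a unit $\alpha=0$ of a layer $0$, which reads the unit of layer $1$ with weight $1$ and has $b_0=0$. All positions are taken in $[-1/4,1/4]$.

**Risk attitudes.** For a unit $\alpha$ of layer $\ell$, write $A_{\alpha\beta}$ and $b_\alpha$ for its weights and bias, with $A_{\alpha\beta}=0$ unless $\beta$ is in layer $\ell+1$. Define the convex nonincreasing function
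$$\psi_\alpha(y)=\sum_\beta\Big(A_{\alpha\beta}^+\,(c_{\beta,+}-y)^++A_{\alpha\beta}^-\,(c_{\beta,-}-y)^+\Big).$$
It vanishes near all positions of layers up to $\ell$. Taking second differences at the two sites of a unit $\beta\ne0$ gives
$$\sum_{j\text{ maximizer of }\beta}\psi_\alpha(c_j)-\sum_{j\text{ minimizer of }\beta}\psi_\alpha(c_j)=\delta A_{\alpha\beta}.\tag{3.4}$$
A player $i$ of unit $\alpha$ has the risk-sensitive function
$$g_i(y)=\eta y-\psi_\alpha(y)-w_i(-\tfrac12-y)^+ .$$
Put $\kappa=1+\max_\alpha\psi_\alpha(-1)$ and $\pi=\eta/(4\kappa)$, and choose
$$w_i=2\big(4\kappa(1-2\pi-c_i)-\psi_\alpha(-1)\big).$$
Then $0\le w_i=O^*(1)$. So $g_i$ is concave, with slopes between $\eta$ and $O^*(1)$. The choice of $w_i$ gives
$$\mathbb E[g_i(\xi)]=g_i(c_i)=\eta c_i.\tag{3.5}$$

**Stopping payoffs.** Outside her window, $L^i_t=-2$ for a maximizer and $L^i_t=2$ for a minimizer. Inside it,
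$$L^i_t=c_i-\frac{\lambda h\delta}{\eta}\big(o_\alpha-b_\alpha+\theta_t\big),\qquad o_\alpha=\frac1\delta\sum_{j\text{ minimizer}}\psi_\alpha(c_j).\tag{3.6}$$
Thus $L^i_t=c_i+O^*(\eta)$ in the window, and $g_i(L^i_t)=\eta L^i_t$ there when $\eta$ is small.

### 3.5 Every approximate equilibrium runs the network

**Lemma 3.4.** *Every $3\eta^5$-equilibrium of this game satisfies*
$$\mathbb E[R]=1-(1-e^{-1/4})(1-c_0)\,\mathbf 1_{\{F_0=1\}}+O^*(\sqrt\eta).$$

*Proof.* Random error terms are measured in $L^1(\mathbb P)$. By Lemma 3.1, $\Gamma_i\le3e\eta^5$ for every player.

*Step 1: players rarely stop outside their windows.* At such a time, $L^i_t$ is the worst possible outcome for player $i$. If she waits, then with probability at least $1/e$ nobody stops, and $\xi$ is better for her by at least $\eta$ in utility. Hence $G^i_t\le-\eta/e$, and
$$\sum_j\lambda_j\,\mathbb E\int_{[0,1]\setminus I(j)}a^j_t\,dt=O^*(\eta^4).\tag{3.7}$$

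*Step 2: the gain from stopping.* For each unit $\alpha$ define the martingale
$$Z^\alpha_t=\frac1\delta\sum_{j\ne0}\psi_\alpha(c_j)\,\mathbb E_t\Big[\frac1h\int_{I(j)}a^j_s\,ds\Big]-o_\alpha .$$
It is bounded by $O^*(1)$. Let $i$ be a player of $\alpha$. Take $t\in I(i)$ if $i\ne0$, and $t=1/2$ if $i=0$. We simplify (3.1) as follows.

* By (3.7), dropping the stops outside windows costs $O^*(\eta^4)$.
* The remaining integral has total weight $O^*(h)$, so replacing $S_{t,s}$ by $1$ costs $O^*(h^2)$.
* Up to the end of $I_H$, the variable $\xi$ is independent of $\mathcal F_s$. So (3.5) lets us replace $g_i(\xi)$ by $\eta c_i$.
* For $s\in I(j)$, we have $g_i(L^j_s)-\eta c_i=-\psi_\alpha(c_j)+O^*(\eta)$.

Since $\psi_\alpha(c_j)=0$ unless $I(j)$ is later than $I(i)$, we obtain
$$y^i_t=\eta c_i-\lambda h\delta\,(o_\alpha+Z^\alpha_t)+O^*(h\eta).$$
Together with (3.6), this gives
$$\frac{G^i_t}{\lambda h\delta}=\pm\big(Z^\alpha_t+b_\alpha-\theta_t\big)+O^*(\eta).\tag{3.8}$$
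The expression in brackets is the same for all players of the unit.

*Step 3: each unit follows one switch.* Let $\alpha$ be in layer $\ell\ge1$. For $t\in I_\ell$, let $s(t)$ be the start of the current sweep, and put
$$D^\alpha_t=Z^\alpha_{s(t)}+b_\alpha-\theta_t,\qquad \chi^\alpha_t=\mathbf 1_{\{D^\alpha_t>0\}}.$$
The increments of $Z^\alpha$ over the $\eta^{-2}$ sweeps are orthogonal, and their second moments sum to $O^*(1)$. Therefore
$$\frac1h\,\mathbb E\int_{I_\ell}|Z^\alpha_t-Z^\alpha_{s(t)}|\,dt=O^*(\eta).$$
Now use (3.8), the Lipschitz property of $\varrho$, and $\Gamma_i/h^2=O^*(\eta)$. For a maximizer $i$ of $\alpha$ we get
$$\frac1h\,\mathbb E\int_{I_\ell}|a^i_t-\chi^\alpha_t|\,|D^\alpha_t|\,dt=O^*(\eta).$$
On each sweep, $|D^\alpha_t|\le\sqrt\eta$ for at most a fraction $2\sqrt\eta$ of the time. Hence
$$\frac1h\,\mathbb E\int_{I_\ell}|a^i_t-\chi^\alpha_t|\,dt=O^*(\sqrt\eta).\tag{3.9}$$
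For a minimizer the same holds with $1-\chi^\alpha_t$ in place of $\chi^\alpha_t$. These bounds were obtained for each unit separately, so they do not compound from layer to layer.

*Step 4: the switches compute the network.* Put $x^\alpha=h^{-1}\int_{I_\ell}\chi^\alpha_t\,dt\in[0,1]$. This is exactly the average of $[Z^\alpha_s+b_\alpha]$ over the starting times $s$ of the sweeps. Insert (3.9) into the definition of $Z^\alpha$, and use (3.4) and the definition of $o_\alpha$. For every unit, including $\alpha=0$, this yields
$$Z^\alpha_s=\sum_\beta A_{\alpha\beta}\,\mathbb E_s[x^\beta]+O^*(\sqrt\eta).\tag{3.10}$$
Let $x^\ell$ be the vector of the $x^\alpha$ in layer $\ell$. It differs by $O^*(\sqrt\eta)$ from the average over $s$ of $\Psi_\ell(\mathbb E_s[x^{\ell+1}])$. On the other hand, $\bar x^\ell=\Psi_\ell(\mathbb E_s[\bar x^{\ell+1}])$ for every $s\in I_\ell$. Lemma 3.3(2) and Jensen's inequality give
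$$\mathbb E|x^\ell-\bar x^\ell|_\ell\le\mathbb E|x^{\ell+1}-\bar x^{\ell+1}|_{\ell+1}+O^*(\sqrt\eta),$$
where the first term on the right is absent for $\ell=H$. Summing over the layers gives $\mathbb E|x^1-v^*|=O^*(\sqrt\eta)$.

*Step 5: player $0$.* By (3.8) and (3.10),
$$G^0_{1/2}=\lambda h\delta\big(v^*-\tfrac34+O^*(\sqrt\eta)\big).$$
Her stopping payoff is constant on $I_0$, and the others rarely stop there. So (3.1) and (3.7) give $G^0_t=\mathbb E_t[S_{t,1/2}G^0_{1/2}]+O^*(\eta^4)$ for $t\le1/2$. Thus
$$\frac{G^0_t}{\lambda h\delta}=\big(v^*-\tfrac34\big)\,\mathbb E_t[S_{t,1/2}]+O^*(\sqrt\eta).$$
By Lemma 3.2(1), the main term is at least $1/(4e)$ if $F_0=1$, and at most $-1/(4e)$ otherwise. The bound on $\Gamma_0$ now implies
$$\mathbb E\int_0^{1/2}\big|a^0_t-\mathbf 1_{\{F_0=1\}}\big|\,dt=O^*(\sqrt\eta).$$
So player $0$ stops in $I_0$ with probability $(1-e^{-1/4})\mathbf 1_{\{F_0=1\}}+O^*(\sqrt\eta)$, and the payoff is then $c_0+O^*(\eta)$. All other stops have total probability $O^*(h)$, and $\mathbb P(\xi\ne1)\le\eta$. The formula follows. ∎

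We can now prove Theorem 2.2. Take $1/\eta$ to be a sufficiently large fixed power of $2m$, so that the error in Lemma 3.4 is below $1/200$. Note that $(1-e^{-1/4})(1-c_0)>0.16$.

*Lipschitz payoffs.* Cut $[0,1]$ at the ends of the windows and sweeps. On each piece, $L^i$ is affine in $t$ and depends on the state only through challenges already drawn. Multiply it by $\min(1,\mathrm{dist}/\rho)$, where $\mathrm{dist}$ is the distance to the ends of the piece and to the quantile hyperplanes of those challenges. Treat $\xi$ similarly.

The new payoffs are Lipschitz with constant $O^*(\rho^{-1}+\eta^{-3})$. They differ from the old ones on sets of $dt\otimes\mathbb P$-measure, or of probability, $O^*(\rho\eta^{-2})$. Stopping rates are bounded. Hence, for an inverse polynomial $\rho$, both $\mathbb E[R]$ and every $\mathbb E[g_i(R)]$ change by at most $\eta^5$, uniformly over profiles.

An $\eta^5$-equilibrium of the new game is therefore a $3\eta^5$-equilibrium of the old one. The new game has size $n$, and $1/n\le\eta^5$, as soon as $n$ exceeds a fixed polynomial in $m$. Given a large $n$, we may thus take $m$ to be a small fixed power of $n$, rounded down.

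*Conclusion.* Let $\mathcal G_s$ consist of the games built from the trees of Lemma 3.2(2) with $F_0=s$. Statement 1 follows from Lemma 3.4.

One evaluation of a payoff function can be answered from one value of $F_m$. Fix the internal randomness of an algorithm. A given transcript of fewer than $2^m$ evaluations specifies a fixed set of leaves and their values, so it has the same probability for $s=0$ and $s=1$. If the expected cost is at most $2^m/4$ on every game, the algorithm reaches $2^m$ evaluations with probability at most $1/4$. Its output laws for $s=0$ and $s=1$ then differ by at most $1/4$ in total variation. Success with probability $2/3$ requires a difference of at least $1/3$. This proves statement 2.

Finally, apply the construction to the tree of Lemma 3.2(3). All its steps, including the approximation of Gaussian quantiles, take polynomial time. ∎

## 4. Connection with scalar BSDEs: proof of Theorem 2.3

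The polynomial cases rest on the multilevel Picard method of [6, 12]. We include a proof of the version we need.

**Lemma 4.1.** *Let $f(t,x,y)$ be measurable and $1$-Lipschitz in $y$, and let $|f(t,x,0)|\le n$ and $|\zeta|\le n$. Let $v$ be the bounded solution of*
$$v(t,x)=\mathbb E\Big[\zeta(X_1)+\int_t^1f(s,X_s,v(s,X_s))\,ds\,\Big|\,X_t=x\Big].$$
*For $0<\eta<1$ there is a random function $\hat v$ with $\mathbb E|\hat v(t,x)-v(t,x)|\le\eta$ for all $(t,x)$. It is determined by a random seed drawn in advance. The length of the seed, and the numbers of operations and of evaluations of $f$ and $\zeta$ needed for one value of $\hat v$, are polynomial in $d$ and $n/\eta$.*

*Proof.* Let $\sigma$ be uniform on $[t,1]$, and start $X$ at $(t,x)$. Put $V_0=0$. Define $V_k(t,x)$ as the mean of $4^k$ samples of $\zeta(X_1)+(1-t)f(\sigma,X_\sigma,0)$ plus, for each $1\le l<k$, the mean of $4^{k-l}$ samples of
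$$(1-t)\big\{f(\sigma,X_\sigma,V_l(\sigma,X_\sigma))-f(\sigma,X_\sigma,V_{l-1}(\sigma,X_\sigma))\big\}.$$
All samples and recursive calls are independent. The underlying uniform and Gaussian variables can be drawn without knowing $(t,x)$. The cost is at most $dC^k$ for an absolute constant $C$.

Put $e_k=\sup_{t,x}e^{-41(1-t)}\|V_k(t,x)-v(t,x)\|_2$. The expectations telescope, and
$$\Big(\int_t^1e^{82(1-s)}ds\Big)^{1/2}\le\tfrac19e^{41(1-t)}.$$
Bounding the bias and the standard deviations separately gives
$$e_k\le2n\,2^{-k}+\tfrac19e_{k-1}+\tfrac19\sum_{l=1}^{k-1}2^{l-k}(e_l+e_{l-1}).$$
Gronwall's inequality gives $e_0\le6n$. By induction, $e_k\le6n(3/4)^k$. Take $k=O(1+\log(n/\eta))$. ∎

Fix a utility $u$, and assign to each player $j$ one of the functions $\varphi_j(z)=z^+$ or $\varphi_j(z)=-z^-$. Call her *raising* or *lowering* accordingly. Let $v$ solve the equation of Lemma 4.1 with
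$$\zeta=u(\xi),\qquad f=\sum_j\lambda_j\varphi_j\big(u(L^j)-y\big).$$
Write $v_t=v(t,X_t)$ and $\Delta^j_t=u(L^j_t)-v_t$.

Let $(\mathcal H_t)$ contain all information, and let $\vartheta$ be a stopping time after which the game is still running. The process $v_t+\int_0^tf\,ds$ is a martingale, and $\int f\,ds$ compensates the sum of $\varphi_j(\Delta^j_t)$ over signals. Therefore, for any subsequent play,
$$\mathbb E[u(R)|\mathcal H_\vartheta]-v_\vartheta=\mathbb E\Big[\sum_{(t,j)}\big(\mathbf 1_{\{j\text{ stops at }t\}}\Delta^j_t-\varphi_j(\Delta^j_t)\big)\Big|\mathcal H_\vartheta\Big].\tag{4.1}$$
The sum runs over the signals after $\vartheta$, up to and including the end of the game.

Each term of a raising player is nonpositive, and each term of a lowering player is nonnegative. The *greedy rule* stops when $u(L^j_t)\ge\hat v_t$ for a raising player, and when $u(L^j_t)\le\hat v_t$ for a lowering one. Under this rule her term has absolute value at most $|\hat v_t-v_t|$.

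Fix the seed, and let $\mathcal E=\mathbb E\int_0^1|\hat v_t-v_t|\,dt$, summed over the equations used. This bounds the expected sum of the errors over all signals, whatever is played, because the state is uncontrolled. By Markov's inequality, $\mathcal E\le10N\eta$ for a set of seeds of probability at least $9/10$. Take $\eta=\varepsilon/(30N)$.

**A common function $g$.** Take $u=g$, let maximizers raise and minimizers lower, and let everyone be greedy. By (4.1), $|\mathbb E[g(R)]-v_0|\le\mathcal E$. A deviating maximizer obtains at most $v_0+\mathcal E$, and a deviating minimizer at least $v_0-\mathcal E$. So this is a $2\mathcal E$-equilibrium, for public and for private signals.

**Public signals.** For each $i$, let $v^i$ correspond to $u=u_i$, with $i$ raising and everyone else lowering. The plan is that each player $i$ uses her greedy rule for $\hat v^i$. Since the signals and the seed are public, a player who fails to stop when the plan requires it is detected at once. If $i$ is the first such player, the others switch to their greedy rules for $\hat v^i$.

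Consider a deviation of $i$, and let $\vartheta$ be its first departure from the plan. There are two cases.

* She stops when she should pass. She then gets $u_i(L^i_\vartheta)<\hat v^i_\vartheta$. By (4.1), the plan would have given her at least $v^i_\vartheta$, less the expected later errors.
* She passes when she should stop. She then gives up $u_i(L^i_\vartheta)\ge\hat v^i_\vartheta$. By (4.1), she gets at most $v^i_\vartheta$, plus the expected later errors.

Her expected gain is at most $3\mathcal E$. This proves part 1.

**The general case.** Divide $[0,1]$ into $k$ equal steps, and define strategies backwards in time. At a signal at time $t$, player $i$ simulates $M$ independent continuations of the game. In these she ignores the signals in the rest of the current step, and handles later signals by the rules already defined. She stops if $u_i(L^i_t)$ is at least the mean of her simulated utilities.

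This mean differs from her true continuation utility by at most $2n/k+n/\sqrt M$ in conditional $L^1$. The same number bounds $\varrho(a^i_t,G^i_t)$. By Lemma 3.1 the profile is an $\varepsilon$-equilibrium for $k=\lceil4n/\varepsilon\rceil$ and $M=\lceil4n^2/\varepsilon^2\rceil$. Each continuation contains at most one signal on average, and the recursion has depth at most $k$. The cost is therefore $(2n/\varepsilon)^{O(n/\varepsilon)}$. ∎

## 5. Two players with different information sets: proof of Theorem 2.4

We begin with $g_1(x)=g_2(x)=x$. As in [15], write $U$ for the payoff when the minimizer stops and $L$ for the payoff when the maximizer stops. Take $\xi=0$. Fix a claim tree. The informed player's stopping probabilities will encode the polynomials in (3.3), and her opponent will check them.

**The game.** The scenarios are $j=0$ and the pairs $j=(k,P)$ with $1\le k\le m$ and $P\in\mathcal P$. Let $M=O^*(1)$ be their number.

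Place $m$ windows $I_1,\dots,I_m$ in $[0,1]$, and draw the challenge $r_k$ in a gap following $I_k$. After the last challenge, place one *check window* for each pair $(k,s)$ with $0\le k\le m$ and $s\in\mathbb Z_q$. All windows have a common length $h$, with $1/h=O^*(1)$. Put $\rho=1-e^{-h/2}$.

Let $U^{(k,P)}=0$ on $I_k$, and let $U^j=1$ in all other cases. Given a strategy of player 1, let $p_j(t)$ be her survival probability in scenario $j$, conditionally on $W$. Let $\rho\,y_{k,P}$ be the decrease of $p_{(k,P)}$ over $I_k$. Then $y_{k,P}\ge0$, and it is determined before $r_k$ is drawn. Define $\mu_0(s)=\mathbf 1_{\{s=1\}}$ and
$$\mu_k(s)=\sum_Py_{k,P}\mathbf 1_{\{P(r_k)=s\}}\quad(k\ge1),\qquad \nu_k(s)=\sum_Py_{k+1,P}\mathbf 1_{\{\phi_k(r,P)=s\}}\quad(k<m).$$
The quantities to be checked are
$$C_{k,s}=\mu_k(s)-\nu_k(s)\quad(k<m),\qquad C_{m,s}=\mu_m(s)\mathbf 1_{\{s\ne F_m(r)\}}.$$
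Each has the form $C=\gamma_0+\sum_{j\ne0}\gamma_jy_j$, with coefficients in $\{-1,0,1\}$ that depend only on the challenges. In the corresponding check window put
$$L^j=-\frac{\gamma_j}M\quad(j\ne0),\qquad L^0=\frac1M\Big(\rho\gamma_0+\sum_{j\ne0}\gamma_j\Big).$$
Elsewhere put $L^j=0$. Note that $|L^j|\le1$.

Let $\omega_j$ be the total decrease of $p_j$ at times when $U^j=1$. Throughout the check window,
$$\Big|\frac1M\sum_jL^jp_j(t)-\frac{\rho\,C}{M^2}\Big|\le\frac1M\sum_j\omega_j.\tag{5.1}$$

**The case $F_0=1$.** In scenario $(k,P)$, let player 1 stop at her first signal in $I_k$ if $P=P_{(r_1,\dots,r_{k-1})}$. Otherwise she never stops. Then all $C_{k,s}$ and all $\omega_j$ vanish. By (5.1), $\mathbb E[R]=0$ against every strategy of player 2.

**The case $F_0\ne1$.** Fix any strategy of player 1. Put $f_k=\mathbb E\sum_{s\ne F_k(r)}\mu_k(s)$, so that $f_0=1$. A polynomial that contributes to $\nu_k(s)$ for some $s\ne F_k(r)$ differs from $P_r$. Since $r_{k+1}$ is drawn after its weight is fixed,
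$$f_{k+1}\ge\Big(1-\frac3q\Big)\Big(f_k-\sum_s\mathbb E[C_{k,s}^+]\Big),\qquad f_m=\sum_s\mathbb E[C^+_{m,s}].$$
Hence $\sum_{k,s}\mathbb E[C_{k,s}^+]\ge(1-3/q)^m\ge1/2$. Some check $C$ therefore has $\mathbb E[C^+]\ge1/(2(m+1)q)$.

Put $\bar\omega=M^{-1}\sum_j\mathbb E[\omega_j]$. By never stopping, player 2 obtains $\bar\omega$. Alternatively, she can stop at her first signal in the window of $C$ whenever $C>0$, which is an event determined by $W$. Since $U\ge0$, (5.1) shows that this gives at least $\rho(\rho\,\mathbb E[C^+]/M^2-\bar\omega)$. One of the two replies gives at least
$$\Delta=\frac{\rho^2}{4(m+1)qM^2}.$$

Thus every $\varepsilon'$-equilibrium has $\mathbb E[R]\le\varepsilon'$ if $F_0=1$, and $\mathbb E[R]\ge\Delta-\varepsilon'$ otherwise.

The game has a saddle point by Sion's theorem [23]. Indeed, the densities $-\dot p$ of the admissible survival processes form convex weakly compact subsets of $L^2(dt\otimes\mathbb P)$, and the payoff is affine and continuous in each player's density. The same argument applies to any zero-sum game of this form.

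**General risk attitudes.** Multiply all payoffs by a small $\eta$. Make them Lipschitz as in Section 3, changing expected utilities by at most $\eta^2$. Uniformly on the range of the payoffs,
$$g_i(\eta x)=g_i(0)+\eta g_i'(0)x+O(\eta^2).$$
So the saddle point above is an $\varepsilon$-equilibrium of the new game for some $\varepsilon=O(\eta^2)$, which we take to be at least $\eta^2$. Conversely, every $\varepsilon$-equilibrium of the new game is an $O(\eta)$-equilibrium of the old one.

Choose $\eta$ to be a small constant multiple of $\Delta$. The possible values of $\mathbb E[R]$ in the two cases are then separated by $\eta\Delta-O(\eta^2)>2\varepsilon$. The same holds for the values of the games when $g_1=g_2$. The size of the game and $1/\varepsilon$ are polynomial in $m$, and each payoff evaluation uses at most one value of $F_m$. Parts 2 and 3 of Lemma 3.2 complete the proof as in Section 3. ∎

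## 6. Conclusions

The game of [15] can be solved in high dimension because it reduces to one scalar equation. With different risk attitudes and public signals, $N$ scalar equations still give a Nash equilibrium. With different risk attitudes and private signals, an equilibrium must approximately solve the coupled system (3.2) with each $a^i$ a best reply. For many players we have shown that this takes exponential work in the worst case.

Several questions remain. Theorem 2.2 uses a growing number of players, and Theorem 2.4 a growing number of scenarios. We do not know whether a polynomial algorithm exists when these numbers are fixed, in particular for two players with private signals and a common view of the state. Our hard games also use risk-sensitive functions whose slopes vary by a polynomial factor, and state coordinates that move in turn. The case of exponential utilities is not settled here. Finally, the exponents in Theorem 2.2 and Theorem 2.3(2) do not match.
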